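# Opinion dynamics over issue sequences with bounded confidence: A sharp threshold between convergence and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and Wang studied the Friedkin–Johnsen model over a sequence of issues. Without bounded confidence, and in the absence of fully stubborn agents, they characterized consensus. With bounded confidence they obtained only a sufficient condition. We show how far the latter result can be improved. Firstly, under their standing nonsingularity assumption, the agents' ultimate opinions converge on every network whenever the initial opinions span at most three confidence bounds. Secondly, the constant three is sharp. For every $\varepsilon>0$ there is a fixed network on which consensus and convergence are undecidable, even for rational initial opinions spanning at most $3+\varepsilon$ confidence bounds. Its influence matrix is symmetric and positive, it has exactly two fully stubborn agents, and its size does not depend on $\varepsilon$. Hence no necessary and sufficient condition for consensus in this model can be checked by an algorithm. Finally, a five-agent example with a larger spread shows that oscillation can survive small perturbations.

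## 1. Introduction

In the Friedkin–Johnsen (F-J) model, agents average opinions over a fixed network while remaining attached to their initial opinions (Friedkin & Johnsen, 1999). In the Hegselmann–Krause (H-K) model, they average the opinions that lie within a confidence bound $d$ of their own (Hegselmann & Krause, 2002). Tian and Wang (2016) combined the two. Each issue is discussed according to the F-J model, and a symmetric H-K step turns the outcome into the initial opinions for the next issue.

The first two theorems of Tian and Wang concern the model without bounded confidence and give necessary and sufficient graph conditions. Their Theorem 3 concerns the combined model and gives a sufficient condition for consensus. It requires, among other things, that initially adjacent agents have more than half of the group as common neighbors. This leaves two questions. Can that theorem also be made necessary and sufficient? When consensus fails, do the opinions at least converge? Later work on issue sequences has treated time-varying participation and stubbornness (Wang et al., 2023) and voting feedback (Wang et al., 2026). To our knowledge, neither question has been answered.

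There are reasons to expect positive answers. Averaging with reciprocal influence, self-confidence and weights bounded away from zero always converges (Lorenz, 2005; Moreau, 2005). The homogeneous H-K model still converges when agents with fixed opinions are added (Chazelle & Wang, 2017). Recent oscillating examples use unequal confidence or influence bounds (Etesami & Touri, 2026; Hegarty, Ognissanti & Wedin, 2026), opinion-dependent bounds (Luo, 2026), or non-Euclidean norms in higher dimensions (Proskurnikov & Zabarianska, 2026). The closest undecidability result is due to Chazelle (2012), who proved that diffusive influence systems are Turing-complete. There, the switching surfaces and the stochastic matrix used in each cell may be chosen freely. In the model of Tian and Wang, opinions are scalar and the only switching rule is the symmetric test $|y_i-y_j|<d$.

In this paper, both questions are answered negatively, and the boundary of guaranteed convergence is located exactly. Firstly, the ultimate opinions converge whenever the initial spread is at most $3d$ (Theorem 1). Secondly, at spread $(3+\varepsilon)d$, deciding consensus is equivalent to the halting problem, already on one fixed network with symmetric positive weights (Theorem 2). For opinions in $[0,1]$, the critical confidence bound is therefore exactly $1/3$.

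The construction faces three difficulties. All moving agents must fit in an interval barely longer than $d$, so they influence one another whether or not this is wanted. Every interpersonal link acts equally in both directions. Moreover, a confidence edge draws its endpoints together and so resists being switched off. We cancel the first two effects exactly and overcome the third with a clock.

Several ingredients are borrowed. Negated copies of agents appear in Chazelle (2012), and two isolated extreme agents with a reflection symmetry appear in Etesami and Touri (2026). The encoding of counters by prime powers is Minsky's (1967). Storing numbers in time intervals and comparing clocks of different rates are familiar from spiking networks (Maass, 1996) and hybrid systems (Alur et al., 1995). Resetting gates by a clock is standard in circuit design.

Section 2 recalls the model, and Section 3 proves convergence. Section 4 embeds a class of threshold systems in the model, and Section 5 uses them to prove undecidability. Section 6 gives a small example, and Section 7 concludes.

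**Notation.** $\mathbf 1$ is the all-ones vector, $\mathbf e_m$ is the $m$th unit vector, and $\mathbb 1\{\cdot\}$ is an indicator. The *spread* of a vector is $D(x)=\max_i x_i-\min_i x_i$. For real $t$, $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. For a vector $t$, we write $\|t\|_*=\sum_k(t_k^++2t_k^-)$.

## 2. Preliminaries

### 2.1 The model

Let $V$ be a set of $n\ge2$ agents, $W$ a stochastic matrix, and $\Xi=\operatorname{diag}(\xi_i)$ with $\xi_i\in[0,1]$. Agent $i$ is *stubborn* if $\xi_i<1$ and *fully stubborn* if $\xi_i=0$. We use the standing assumption of Tian and Wang (their Assumption 2) in its equivalent spectral form.

**Assumption 1.** The spectral radius of $\Xi W$ is less than $1$.

This holds, for instance, if the graph of $W$ is strongly connected and some agent is stubborn.

Let $x(s)$ and $y(s)$ be the initial and ultimate opinions for issue $s=0,1,\dots$. The F-J discussion of issue $s$ ends at
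$$y(s)=\Xi Wy(s)+(I-\Xi)x(s).\tag{1}$$
Thus $y(s)=\Psi x(s)$, where $\Psi=(I-\Xi W)^{-1}(I-\Xi)$. Given $d>0$ and $0<h<1/(n-1)$, the next initial opinions are
$$x_i(s+1)=y_i(s)+h\sum_{j\in\mathcal N_i(s)}\big(y_j(s)-y_i(s)\big),\qquad \mathcal N_i(s)=\{j:|y_j(s)-y_i(s)|<d\}.\tag{2}$$
We write (2) as $x(s+1)=H(s)y(s)$ and call $i,j$ *adjacent* if $j\in\mathcal N_i(s)$. The matrix $H(s)$ is symmetric and stochastic, with positive diagonal. By scaling, we take $d=1$ in all proofs.

**Definition 1.** The trajectory from $x(0)$ *converges* if $y(s)$ has a limit. It *achieves consensus* if this limit is a multiple of $\mathbf 1$.

Consensus is equivalent to $x(s)$ tending to a multiple of $\mathbf 1$, which is the conclusion of Tian and Wang's Theorem 3.

### 2.2 Basic properties

Call $l$ a *source* of $i$ if $\psi_{il}>0$. Parts (i) and (ii) of the next lemma are essentially in Tian and Wang (2016).

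**Lemma 1.** Under Assumption 1, the following hold.

(i) $\Psi$ is stochastic, every source is stubborn, and every stubborn agent is its own source.

(ii) A source of a source of $i$ is a source of $i$.

(iii) If $y=\Psi x$, then $y_i$ is a convex combination of the values $y_l$ at sources $l$ of $i$.

**Proof.** We have $\Psi=\sum_{t\ge0}(\Xi W)^t(I-\Xi)$ and $\Psi\mathbf 1=\mathbf 1$. So $l$ is a source of $i$ exactly when $l$ is stubborn and $[(\Xi W)^t]_{il}>0$ for some $t\ge0$. This gives (i), (ii), and (iii) for stubborn $i$.

Let $S$ and $N$ be the sets of stubborn and non-stubborn agents. As $W_{NN}$ is a principal submatrix of $\Xi W$, equation (1) gives $y_N=\sum_{t\ge0}W_{NN}^tW_{NS}\,y_S$. The matrix on the right is stochastic, and its positive entries correspond to sources. ∎

In particular, $y_{\max}(s)=\max_i y_i(s)$ is nonincreasing, $y_{\min}(s)=\min_i y_i(s)$ is nondecreasing, and $D(y(0))\le D(x(0))$.

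**Lemma 2.** Under Assumption 1, consensus is achieved if and only if $D(y(s))<d$ for some $s$.

**Proof.** Necessity is clear. If $D(y(s))<1$, all agents are adjacent, so $D(y(s+1))\le|1-nh|\,D(y(s))$. Since $|1-nh|<1$, the nested intervals $[y_{\min}(s),y_{\max}(s)]$ shrink to a point. ∎

## 3. Convergence for spread at most $3d$

We first show that the highest and lowest opinions eventually separate from the rest. Related arguments for H-K models are due to Blondel, Hendrickx and Tsitsiklis (2009) and to Su and Yu (2016). Here we must also control $\Psi$, which links agents at any distance. Let $y_+$ and $y_-$ be the limits of $y_{\max}(s)$ and $y_{\min}(s)$.

**Lemma 3.** Suppose that Assumption 1 holds and consensus is not achieved. Then there is a partition $V=V_+\cup V_0\cup V_-$, with $V_\pm$ nonempty, such that $y_i(s)\to y_\pm$ for $i\in V_\pm$. For all large $s$, agents in different parts are not adjacent.

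**Proof.** Put $e_j(s)=y_{\max}(s)-y_j(s)$ and $V_+(s)=\{j:e_j(s)<1\}$. Every positive entry $h_{ij}(s)$ of $H(s)$ is at least $\min\{h,1-(n-1)h\}$.

Choose $l$ maximizing $x_l(s+1)$. Then
$$\sum_jh_{lj}(s)e_j(s)=y_{\max}(s)-x_l(s+1)\le y_{\max}(s)-y_{\max}(s+1)=o(1).$$
Hence $e_j(s)=o(1)$ for all $j\in\mathcal N_l(s)$, including $j=l$. For large $s$, this gives $l\in V_+(s)$ and thus $V_+(s)\subseteq\mathcal N_l(s)$. Therefore
$$\max_{j\in V_+(s)}e_j(s)=o(1).\tag{3}$$

Let $i\in V_+(s)$ and let $l$ be any source of $i$. All entries of $x(s)$ are at most $y_{\max}(s-1)$, so
$$0\le\psi_{il}\big(y_{\max}(s-1)-x_l(s)\big)\le y_{\max}(s-1)-y_i(s)=o(1).$$
Thus $x_l(s)=y_++o(1)$ for all sources $l$ of $i$. By Lemma 1(ii), also $y_l(s)=y_++o(1)$, so these sources lie in $V_+(s)$ for large $s$.

Step (2) moves an opinion by at most $(n-1)h$. It follows that $e_i(s+1)\le(n-1)h+o(1)<1$. So $V_+(s)\subseteq V_+(s+1)$ for large $s$, and $V_+(s)$ is eventually a fixed set $V_+$. By (3), its opinions tend to $y_+$.

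Suppose that $i\in V_+$ is adjacent to $j\notin V_+$ at a large issue $s$. By Lemma 1(iii), some source $l\in V_+$ of $i$ has $y_j(s)<y_l(s)\le y_i(s)$. Then $l$ is adjacent to $j$, so $x_l(s+1)\le y_{\max}(s)-h$. Consequently
$$y_l(s+1)\le y_{\max}(s)-\psi_{ll}h.$$
Since $\psi_{ll}>0$, this is impossible for large $s$.

The same argument at the minimum gives $V_-$. It is disjoint from $V_+$ because $y_+\neq y_-$. ∎

**Theorem 1.** Suppose that Assumption 1 holds and $D(y(0))\le3d$. Then the trajectory of (1), (2) converges. In particular, it converges whenever $D(x(0))\le3d$.

**Proof.** We may assume that consensus is not achieved. By Lemma 3, for large $s$ the opinions of $V_0$ lie in $[y_{\min}(s)+1,\;y_{\max}(s)-1]$.

*Case 1: $D(y(s))<3$ for some $s$.* Then $V_+$, $V_0$ and $V_-$ are eventually cliques, so $H(s)$ is eventually a constant matrix $H$. By Lemma 1(i), the columns of $H\Psi$ indexed by non-stubborn agents vanish. Its principal block on the stubborn agents is stochastic with positive diagonal. Hence the powers of $H\Psi$ converge, and so do $x(s)$ and $y(s)$.

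*Case 2: $D(y(s))=3$ for all $s$.* Translate so that $y_{\min}(s)=0$ and $y_{\max}(s)=3$. For large $s$ the opinions of $V_0$ lie in $[1,2]$. Two of these agents are non-adjacent only if their opinions are exactly $1$ and $2$. Put $k=|V_0|\le n-2$, and for $i\in V_0$ define
$$z_i(s+1)=(1-\xi_i)\Big[(1-hk)y_i(s)+h\sum_{j\in V_0}y_j(s)\Big]+\xi_i\sum_jw_{ij}y_j(s+1).$$
Comparison with (1), (2) gives three possibilities:

- If $1<y_i(s)<2$, then $y_i(s+1)=z_i(s+1)$.
- If $y_i(s)=1$, then $1\le y_i(s+1)\le z_i(s+1)$.
- If $y_i(s)=2$, then $z_i(s+1)\le y_i(s+1)\le2$.

In each case $y_i(s+1)$ lies between $y_i(s)$ and $z_i(s+1)$.

Write $\omega(\cdot)=\limsup-\liminf$. We claim that $\omega(y_i)\le\omega(z_i)$. If $y_i(s_0)\in(1,2)$, all later values of $y_i$ lie in the convex hull of $\{z_i(s):s>s_0\}$. This proves the claim when there are infinitely many such $s_0$. Otherwise $y_i$ is eventually constant, or it jumps between $1$ and $2$ infinitely often. In the last case $\omega(z_i)\ge1=\omega(y_i)$, so the claim holds.

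With $\omega_i=\omega(y_i)$, we obtain
$$\omega_i\le(1-\xi_i)\Big[(1-hk)\omega_i+h\sum_{j\in V_0}\omega_j\Big]+\xi_i\sum_jw_{ij}\omega_j,\qquad i\in V_0.\tag{4}$$
Suppose that $\max_j\omega_j>0$, and let $J\subseteq V_0$ be the set of maximizers. The right side of (4) is a convex combination, so $\xi_iw_{ij}=0$ for $i\in J$ and $j\notin J$. By Assumption 1, $J$ contains a stubborn agent. Applying (4) to that agent gives $J=V_0$.

Thus $V_0$ eventually evolves on its own, by a system of the form (1), (2) that satisfies Assumption 1. (The row of $W$ at a fully stubborn agent is irrelevant and may be replaced by a self-loop.) This system has spread at most $1$. It converges by Case 1, or trivially if $k=1$. This contradicts $\max_j\omega_j>0$. ∎

## 4. Realization of threshold systems on symmetric networks

We now show that a spread slightly above $3$ leaves room for much richer dynamics. Fix an integer $m\ge1$ and put $n=8m+6$. Fix rationals $0<h<1/(n-1)$ and $0<\varepsilon\le1/40$, and set
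$$L=\tfrac32+\varepsilon,\qquad\delta=\frac{\varepsilon}{2m+2},\qquad k_i=5m+3i-1,\qquad g_i=\frac h{1-hk_i}\quad(1\le i\le m).$$
Since $k_i\le n-7$, we have $1-hk_i>h$. Let $G=\operatorname{diag}(g_i)$.

**Definition 2.** A *threshold system* with $m$ units consists of $A,B\in\mathbb Q^{m\times m}$, $c\in\mathbb Q^m$ and a rational matrix $\Lambda=\operatorname{diag}(\lambda_i)$. Given an input $\sigma(0)\in[0,1]^m$, it starts from $v(-1)=0$ and evolves for $s\ge0$ by
$$\begin{aligned}(I-A)v(s)&=\Lambda\big(v(s-1)+G\sigma(s)\big),\\ \eta(s)&=(I+B)v(s)-c,\\ \sigma_i(s+1)&=(1-\eta_i(s))\,\mathbb 1\{\eta_i(s)>0\}.\end{aligned}\tag{5}$$
The input is *admissible* if $\|v(s)\|_\infty\le\delta/10$ for all $s$.

**Assumption 2.**

(i) The rows $a_i$ of $A$ and $b_i$ of $B$ satisfy $\|a_i\|_*,\|b_i\|_*\le9/10$.

(ii) There are positive rationals $\mu_i$ with $\mu_ia_{ik}=\mu_ka_{ki}$ for all $i,k$.

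(iii) $0<\lambda_i\le h/100$ and $|c_i|\le\delta/10$ for all $i$.

Under this assumption $I-A$ is invertible, and $\zeta_i=\lambda_i/(1-hk_i)$ is at most $1/100$.

The social network has two *anchors* $O,\bar O$, a set $U$ of $4m+2$ further agents, and a mirror agent $\bar p$ for each $p\in U$. Each $p\in U$ has a rest position $o_p$ and a vector $\ell_p\in\mathbb Q^m$. Its opinion is intended to be $o_p+\ell_p\cdot v$.

| Agent $p$ | $o_p$ | $\ell_p$ | Purpose |
|---|---|---|---|
| $R_i$ | $-\frac12+2i\delta$ | $\mathbf e_i$ | stores $v_i$ |
| $P_i$ | $\frac12+2i\delta+c_i$ | $-b_i$ | is adjacent to $R_i$ when $\eta_i>0$ |
| $Q_i,\ Q_i'$ | $\frac12+(2i+1)\delta$ | $b_i/2$ | cancel the motion of $P_i$ |
| $F$ | $L-1$ | $\mathbf e_m/4$ | reaches $O$ when $v_m>0$ |
| $F'$ | $L-1$ | $0$ | then keeps pulling $O$ inward |

The agents of $U$ other than the $R_i$ are called *followers*. Put $o_{\bar p}=-o_p$. A vector $x$ is *antisymmetric* if $x_{\bar p}=-x_p$ for all $p\in U\cup\{O\}$.

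Let $K_i$ consist of all $R_k$ and $\bar R_k$, the mirrors of all followers, and the agents $P_k,Q_k,Q_k'$ with $k<i$. Then $|K_i|=k_i$. Define
$$\hat x_i=(1-hk_i)\,o_{R_i}+h\sum_{q\in K_i}o_q.$$
This is a convex combination of rest positions, so $|\hat x_i|\le\frac12+\varepsilon$.

**Lemma 4.** Under Assumption 2, there are a rational, symmetric, stochastic matrix $W$ with positive entries and a rational $\Xi$ such that the following hold.

(i) The fully stubborn agents are exactly $O$ and $\bar O$.

(ii) If $x$ is antisymmetric, so is $y=\Psi x$, and $y_{F'}=(1-1/L)\,y_O$.

(iii) If in addition $x_O=L$, then $y_p=o_p+\ell_p\cdot v$ for all $p\in U$, where
$$[(I-A)v]_i=\zeta_i\,(x_{R_i}-\hat x_i).$$

**Proof.** Let $\tau>0$ be a small rational. For $p=R_i$ put $\mu_p=\mu_i$, $\zeta_p=\zeta_i$ and $\hat x_p=\hat x_i$. For a follower $p$ put $\mu_p=\tau$ and $\zeta_p=\hat x_p=0$. Define a symmetric matrix $S$ on $U$ by
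$$S_{R_iR_k}=\mu_ia_{ik}-\tau\sum_{p\text{ follower}}\ell_{pi}\ell_{pk},\qquad S_{pR_k}=S_{R_kp}=\tau\ell_{pk},\qquad S_{pq}=0,$$
where $p,q$ denote followers. For every $p\in U$ let
$$\alpha_p=\mu_p(1-\zeta_p)-\sum_{q\in U}|S_{pq}|-(n-2)\tau^2,\qquad\beta_p=\mu_p(o_p-\zeta_p\hat x_p)-\sum_{q\in U}S_{pq}o_q.$$
Define symmetric weights $\gamma$ by $\gamma_{O\bar O}=1$ and, for all $p,q\in U$,
$$\begin{aligned}\gamma_{pq}=\gamma_{\bar p\bar q}&=S_{pq}^++\tau^2,&\gamma_{p\bar q}=\gamma_{\bar pq}&=S_{pq}^-+\tau^2,\\ \gamma_{pO}=\gamma_{\bar p\bar O}&=\tfrac12(\alpha_p+\beta_p/L),\qquad&\gamma_{p\bar O}=\gamma_{\bar pO}&=\tfrac12(\alpha_p-\beta_p/L).\end{aligned}$$
Then $\sum_{q\in V}\gamma_{pq}=\mu_p(1-\zeta_p)$ for $p\in U$.

We check that the weights to the anchors are positive. Let $t=a_i$ if $p=R_i$, and $t=-\ell_p$ if $p$ is a follower. In all cases $\|t\|_*\le9/10$, because $\|-b_i/2\|_*\le\|b_i\|_*$. Every rest position is within $\varepsilon$ of $-\frac12$ for the $R_i$, and of $\frac12$ for the followers. Hence
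$$\lim_{\tau\to0}\frac{\alpha_p}{\mu_p}=1-\zeta_p-\|t\|_1>0,\qquad\lim_{\tau\to0}\frac{|\beta_p|}{\mu_p}\le\frac12\Big(1-\sum_kt_k\Big)+2\varepsilon+\zeta_p.$$
Since $L\ge\frac32$ and $\frac32\|t\|_1-\frac12\sum_kt_k=\|t\|_*$, we get
$$\lim_{\tau\to0}\frac{L\alpha_p-|\beta_p|}{\mu_p}\ge1-\|t\|_*-\tfrac52\zeta_p-2\varepsilon\ge\tfrac1{40}.$$
Fix $\tau$ so small that all weights are positive.

Choose an integer $\Gamma$ larger than every $\sum_{q\ne p}\gamma_{pq}$. Put $w_{pq}=\gamma_{pq}/\Gamma$ for $p\ne q$, and choose the diagonal to make $W$ stochastic. Put $\xi_O=\xi_{\bar O}=0$ and $\xi_p=\xi_{\bar p}=\Gamma/(\Gamma+\mu_p\zeta_p)$ for $p\in U$. Then (i) and Assumption 1 hold. Both matrices are invariant under mirroring, so $\Psi$ preserves antisymmetry.

For $p\in U$, equation (1) reads $\mu_p\zeta_p(y_p-x_p)+\sum_q\gamma_{pq}(y_p-y_q)=0$. For antisymmetric $y$ this becomes
$$\mu_py_p=\mu_p\zeta_px_p+\sum_{q\in U}S_{pq}y_q+\beta_p\,y_O/L.$$
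Taking $p=F'$ proves (ii). If $y_O=L$, the same equation gives
$$\mu_p(y_p-o_p)=\mu_p\zeta_p(x_p-\hat x_p)+\sum_{q\in U}S_{pq}(y_q-o_q).\tag{6}$$

Put $v_k=y_{R_k}-o_{R_k}$. For a follower $p$, (6) says that $y_p-o_p=\ell_p\cdot v$. For $p=R_i$, the followers therefore contribute $\tau\sum_{q}\ell_{qi}(\ell_q\cdot v)$ to the sum in (6). This cancels the correction term in $S_{R_iR_k}$ and leaves $v_i=\zeta_i(x_{R_i}-\hat x_i)+(Av)_i$. ∎

**Lemma 5.** Suppose that Assumption 2 holds and $\sigma(0)$ is admissible. On the network of Lemma 4, take the antisymmetric vector $x(0)$ with
$$x_O(0)=L,\qquad x_{R_i}(0)=\hat x_i+h\sigma_i(0),\qquad x_p(0)=0\ \text{ for followers }p.$$
Then $D(x(0))=3+2\varepsilon$, and the following hold.

(i) If $v_m(s)=0$ for all $s$, then $y_{R_i}(s)=o_{R_i}+v_i(s)$ for all $i$ and $s$.

(ii) If $v_m$ takes a nonzero value and the first such value is positive, then consensus is achieved.

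**Proof.** All entries of $x(0)$ lie in $[-L,L]$, which gives the spread. Both (1) and (2) preserve antisymmetry. We show by induction that
$$y_O(s)=L,\qquad y_p(s)=o_p+\ell_p\cdot v(s)\quad(p\in U)\tag{7}$$
holds up to and including the first issue at which $v_m\ne0$. For $s=0$, this is Lemma 4(iii), since $\zeta_ih=\lambda_ig_i$.

Assume (7) and $v_m(s)=0$. Every non-anchor agent is within $\delta/5$ of the position it would have for $v=0$ and $c=0$. At those positions, the distances from $R_i$ are as follows:

- $1+2(k-i)\delta$ to $P_k$, and $1+(2(k-i)+1)\delta$ to $Q_k$ and $Q_k'$;
- $1-2(i+k)\delta$ to $\bar R_k$;
- at most $2\varepsilon$ to $R_k$ and to the mirrors of followers;
- at least $1+2\delta$ to $F$, $F'$, $O$ and $\bar O$.

So the neighbors of $R_i$ are $K_i$ and possibly $P_i$. The actual distance to $P_i$ is $1-\eta_i(s)$, so $P_i$ is a neighbor exactly when $\eta_i(s)>0$.

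Moreover, $\sum_{q\in K_i}y_q(s)=\sum_{q\in K_i}o_q$. Indeed, the displacements of $R_k$ and $\bar R_k$ cancel, those of each triple $P_k,Q_k,Q_k'$ or its mirror cancel, and $\bar F,\bar F'$ are at rest. Therefore
$$x_{R_i}(s+1)-\hat x_i=(1-hk_i)v_i(s)+h\sigma_i(s+1).$$
The agents closest to $O$ are $F$ and $F'$, at distance exactly $1$, so $x_O(s+1)=L$. Lemma 4(iii) and (5) now give (7) at $s+1$. This proves (i).

For (ii), suppose that consensus fails. By Lemma 2, the spread is always at least $1$. We claim that $O$ always holds the largest opinion. This is true at issue $0$. Assume it at issue $s$, and let $\varphi(t)=t\,\mathbb 1\{|t|<1\}$. For any agent $p$, with $y=y(s)$,
$$x_O(s+1)-x_p(s+1)=y_O-y_p+h\sum_{q\in V}\big[\varphi(y_q-y_O)-\varphi(y_q-y_p)\big].$$
As $\varphi(t)-t$ is nonincreasing, each bracket is at least $-(y_O-y_p)$. The bracket for $q=\bar O$ is nonnegative, since $\bar O$ is lowest and is not adjacent to $O$. So the right side is at least $(1-(n-1)h)(y_O-y_p)\ge0$. Since $O$ is fully stubborn and $\Psi$ is stochastic, the claim follows.

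Let $s_0$ be the first issue with $v_m(s_0)>0$. By (7), $F$ is then adjacent to $O$, so $y_O(s)<L$ for all $s>s_0$. By Lemma 4(ii), the distance from $O$ to $F'$ is then $y_O(s)/L<1$. Hence $y_O(s+1)\le(1-h/L)\,y_O(s)$. The spread $2y_O(s)$ tends to zero, a contradiction. ∎

## 5. Undecidability for spread above $3d$

A two-counter machine has finitely many states and two counters in $\mathbb N$. An instruction either increments a counter, or tests a counter and decrements it if it is positive. The next state depends only on the current state and the outcome of the test.

**Lemma 6** (Minsky, 1967, Chapter 14). There is a two-counter machine $\mathcal M$ for which the set of $\alpha\in\mathbb N$ such that $\mathcal M$ halts from counter values $(\alpha,0)$ is many-one complete among recursively enumerable sets.

We let the halting state repeat forever without changing the counters. Let $(q_t,\alpha_t,\beta_t)$ be the configuration after $t$ steps, and put $N_t=2^{\alpha_t}3^{\beta_t}25^t$. Then
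$$N_{t+1}=150N_t/\nu_t,\qquad\nu_t\in\{2,3,6,12,18\}.\tag{8}$$
Both $\nu_t$ and $q_{t+1}$ are determined by $q_t$ and $N_t\bmod6$.

We will store $N_t$ as the length of a time interval. *Round* $T$ means issue $4T$. Step $t$ of $\mathcal M$ will begin at round $T_t$, where $T_0=0$ and $T_{t+1}=T_t+N_{t+1}$.

**Lemma 7.** There is an integer $m$ with the following property. For all $h$ and $\varepsilon$ as in Section 4, there are a threshold system satisfying Assumption 2 and a computable map from $\alpha\in\mathbb N$ to admissible rational inputs such that:

(i) if $\mathcal M$ halts from $(\alpha,0)$, then $v_m$ takes a nonzero value, and the first such value is positive;

(ii) otherwise, $v_m(s)=0$ for all $s$, and $v_2(s)$ does not converge.

**Proof.** *Step 1: a finite automaton.* Its states are tuples $(q,r,r',\pi,e)$, where $q$ is a state of $\mathcal M$, $r,r'\in\mathbb Z/6\mathbb Z$ and $\pi,e\in\{0,1\}$. In each round it reads ten bits, indexed by $\{0,1\}\times\{2,3,6,12,18\}$.

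Let $\nu$ and $q'$ be the divisor in (8) and the next machine state determined by $(q,r)$. If $e=0$ and the bit indexed by $(1-\pi,\nu)$ is $1$, the automaton moves to $(q',r'+1,0,1-\pi,1)$. Otherwise it moves to $(q,r,r'+1,\pi,0)$. It starts in state $(q_0,N_0\bmod6,0,0,1)$. We will supply bits so that its state at a round $T\in[T_t,T_{t+1})$ is
$$\big(q_t,\ N_t\bmod6,\ (T-T_t)\bmod6,\ t\bmod2,\ \mathbb 1\{T=T_t\}\big).\tag{9}$$

*Step 2: the units.* Units $1$ and $2$ form a *clock*. Ten *comparators* $C_{\pi\nu}$ supply the ten bits. All other units are *gates*, each with a phase in $\mathbb Z/4\mathbb Z$. The gates of phase $0$ encode an automaton state as follows:

- There is one gate for each state, equal to $1$ in that state only.
- For $\pi\in\{0,1\}$, gate $X_\pi$ equals $1$ when $e=1$ and the fourth component is $\pi$.
- For each of the five values $\nu$, gate $Y_\nu$ equals $1$ when $e=1$.
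- Unit $m$ equals $1$ when $q$ is the halting state.

Write each bit of the next code in disjunctive normal form, as a function of the current code and the ten bits. Gates of phase $1$ compute the conjunctions, and gates of phase $2$ compute the disjunctions. Gates of phase $3$ copy these values, and gates of phase $0$ copy them again.

Thus each gate $i$ has a rational affine function $f_i$ of the gate and comparator coordinates. On Boolean vectors, $|f_i|\ge\frac12$, and $f_i>0$ exactly when the gate should output $1$. The number $m$ of units depends only on $\mathcal M$.

*Step 3: the parameters.* Let $\theta>0$ be a small rational. Constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $\mathcal M$ and $h$, but not on $\theta$, the issue or the input.

The only nonzero entries of $A$ are $a_{12}=9/10$ and $a_{21}=1/16$. Define $\Lambda$ by
$$\lambda_1g_1=\tfrac{151}{10}\theta^{149},\qquad\lambda_2g_2=\tfrac{151}{16}\theta^{149},\qquad\lambda_{Y_\nu}=\theta^{150+\nu},\qquad\lambda_{C_{\pi\nu}}=\theta^{260},$$
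and $\lambda_i=\theta^{150}$ for all other gates. In the coordinates $u=(\Lambda G)^{-1}(I-A)v$ we have
$$v_1=\theta^{149}(16u_1+9u_2),\qquad v_2=\theta^{149}(u_1+10u_2),\qquad v_i=g_i\lambda_iu_i\quad(i\ge3).\tag{10}$$
The first line of (5) becomes
$$u(s)=\sigma(s)+G^{-1}v(s-1).\tag{11}$$

Let $\chi_0,\chi_1,\chi_2,\chi_3$ be $(0,0),(0,1),(1,1),(1,0)$. Let $\Delta_\varrho(u_1,u_2)$ be the affine function that equals the Hamming distance from $\chi_\varrho$ on $\{0,1\}^2$. We specify $B$ and $c$ by prescribing $\eta$:
$$\begin{aligned}\eta_1&=v_1+\tfrac9{10}v_2-17\theta^{149}=\theta^{149}(16.9u_1+18u_2-17),\\ \eta_2&=v_2-\tfrac9{20}v_1+\tfrac1{10}\theta^{149}=\theta^{149}(-6.2u_1+5.95u_2+0.1),\end{aligned}\tag{12}$$
$$\eta_i=v_i-\theta^{149}\Delta_{\varrho-1}(u_1,u_2)+\theta^{297}f_i(u)\qquad\text{for a gate $i$ of phase }\varrho,\tag{13}$$
$$\eta_{C_{\pi\nu}}=v_{C_{\pi\nu}}+\theta^{151}\big(u_{X_\pi}-\theta^{6\nu}u_{Y_\nu}\big).\tag{14}$$

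We verify Assumption 2. Both clock rows have $\|b_i\|_*=9/10$. By (10), $\theta^{149}u_1=(10v_1-9v_2)/151$ and $\theta^{149}u_2=(16v_2-v_1)/151$. So a gate has $\|b_i\|_*\le72/151+O(\theta)$, and a comparator has $\|b_i\|_*=O(\theta)$. The rows of $A$ satisfy (i), and (ii) holds with $\mu_1=5$, $\mu_2=72$ and all other $\mu_i=1$. All $c_i$ and $\lambda_i$ are $O(\theta^{149})$. Hence Assumption 2 holds for small $\theta$.

For the input, let $\sigma_i(0)=1$ at the gates of phase $0$ that equal $1$ in the initial code. Put $\sigma_{X_1}(0)=\theta^{600N_0}$, and set all other entries to zero.

Call unit $i$ *active* at issue $0$ if $\sigma_i(0)=1$, and at issue $s+1$ if $\eta_i(s)>0$. Let $\phi(s)\in\{0,1\}^m$ record the active units.

*Step 4: uniform estimates.* If $\|u(s)\|_\infty\le2$, then $v(s)$ and $\eta(s)$ are $O(\theta^{149})$. By (5) and (11), $u(s+1)-\phi(s+1)$ is then $O(\theta^{149})$. So for small $\theta$, induction gives
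$$u(s)=\phi(s)+O(\theta^{149}),\qquad v(s)=O(\theta^{149})\qquad\text{for all }s.\tag{15}$$
In particular, the inputs are admissible. For $i\ge3$ we also have $u_i(s)\ge0$, and
$$u_i(s)\in[\tfrac12,2]\ \text{ if }\phi_i(s)=1,\qquad u_i(s)=\lambda_iu_i(s-1)\ \text{ if }\phi_i(s)=0,\ s\ge1.\tag{16}$$

*Step 5: the clock and the gates.* Evaluate (12) at the four Boolean points and use (15). This gives $\phi_1(s+1)=\phi_2(s)$ and $\phi_2(s+1)=1-\phi_1(s)$. Hence $(\phi_1(s),\phi_2(s))=\chi_{s\bmod4}$. By (10) and (15), $v_2(s)$ does not converge.

Consider a gate $i$ of phase $\varrho$. If $s\not\equiv\varrho-1\pmod4$, then (13) gives $\eta_i(s)\le-\theta^{149}+O(\theta^{150})<0$. So the gate can be active only at issues congruent to $\varrho$.

If $s\equiv\varrho-1$, the gate is therefore inactive, and $v_i(s)=O(\theta^{299})$ by (10) and (15). Also $\Delta_{\varrho-1}=O(\theta^{149})$. Hence
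$$\eta_i(s)=\theta^{297}\big(f_i(\phi(s))+O(\theta)\big),$$
and the gate computes its Boolean function correctly. Thus, at every round, the gates of phase $0$ encode the state of the automaton driven by the bits $\phi_{C_{\pi\nu}}(4T)$.

*Step 6: the timing.* We prove (9) by induction on $t$. Assume that it holds through round $T_t$. Write
$$\pi=t\bmod2,\quad\nu=\nu_t,\quad N=N_{t+1}\ge25,\quad X=X_{1-\pi},\quad Y=Y_\nu,\quad C=C_{1-\pi,\nu}.$$
Let $T'>T_t$ be the next round with $e=1$, possibly infinite. By the transition rule, it suffices to show that $T'=T_t+N$.

Consider issue $4T_t+j$ with $0\le j<4(T'-T_t)$, and call $j$ its *offset*. Gate $Y$ was last active $j$ issues earlier. If $t\ge1$, gate $X$ was last active $4N_t+j$ issues earlier. By (16), and by the choice of input when $t=0$,
$$u_X=\Theta\big(\theta^{150(4N_t+j)}\big),\qquad u_Y=\Theta\big(\theta^{(150+\nu)j}\big).$$
Since $150N_t=\nu N$, it follows that
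$$\frac{u_X}{\theta^{6\nu}u_Y}=\Theta\big(\theta^{\nu(4N-6-j)}\big).\tag{17}$$

Suppose that $j\le4N-7$ and that $C$ is inactive at offsets $1,\dots,j$. Then $v_C=O(\theta^{260+260j})$. The negative term in (14) has order $\theta^{151+6\nu+(150+\nu)j}$. It dominates $v_C$, because $151+6\nu\le259$ and $150+\nu\le168$. By (17), it also dominates the term containing $u_X$. So $\eta_C<0$, and $C$ is inactive at offset $j+1$. By induction, $C$ is inactive at all offsets from $1$ to $\min\{4N-6,\ 4(T'-T_t)\}$.

If $T'$ is finite, the transition rule requires $C$ to be active at the offset $4(T'-T_t-1)$, which is positive. This offset must exceed $4N-6$. So in all cases $T'\ge T_t+N$.

We may therefore apply (17) at $j=4N-5$, where the ratio is $\Theta(\theta^{-\nu})$. As $v_C\ge0$, we get $\eta_C>0$. Thus $C$ is active at round $T_t+N-1$, where $e=0$. Hence $T'=T_t+N$, which proves (9).

All constants above are uniform, so one $\theta$ serves all issues and all inputs. By (9), unit $m$ becomes active if and only if $\mathcal M$ halts. By (16), $v_m$ is zero before its first activation and positive at that issue. ∎

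**Theorem 2.** There is an integer $n$ with the following property. Let $d>0$, $\varepsilon>0$ and $0<h<1/(n-1)$ be rational. Then there are

- a rational, symmetric, stochastic $n\times n$ matrix $W$ with positive entries,
- a rational $\Xi$ with exactly two fully stubborn agents, and
- a computable sequence of vectors $x^{(\alpha)}\in\mathbb Q^n$ with $D(x^{(\alpha)})\le(3+\varepsilon)d$,

such that the trajectory of (1), (2) from $x^{(\alpha)}$ achieves consensus if $\mathcal M$ halts from $(\alpha,0)$, and does not converge otherwise.

Consequently, on this fixed network, consensus and convergence are undecidable for rational initial opinions of spread at most $(3+\varepsilon)d$. The consensus problem is many-one equivalent to the halting problem.

**Proof.** Take $m$ from Lemma 7 and $n=8m+6$. Apply Lemmas 7, 4 and 5 with $\min\{\varepsilon/2,1/40\}$ in place of $\varepsilon$, and multiply the initial opinions by $d$.

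If $\mathcal M$ halts, Lemma 5(ii) gives consensus. Otherwise, Lemma 5(i) shows that $y_{R_2}(s)$ does not converge. By Lemma 6, the halting problem reduces to both problems. Conversely, rational trajectories can be computed exactly, so the initial opinions leading to consensus are recursively enumerable by Lemma 2. ∎

Theorems 1 and 2 identify the critical confidence bound on the usual opinion interval.

**Corollary 1.** Fix $d>0$. All trajectories with $x(0)\in[0,1]^n$ converge, for every $n$, every $0<h<1/(n-1)$ and every network satisfying Assumption 1, if and only if $d\ge1/3$. For each rational $d<1/3$, there is a fixed symmetric network on which consensus from rational initial opinions in $[0,1]^n$ is undecidable.

**Proof.** For $d\ge1/3$, use Theorem 1. For $d<1/3$, choose a rational $\varepsilon>0$ with $(3+\varepsilon)d\le1$. Apply Theorem 2 with confidence bound $1$, multiply the opinions by $d$, and translate them into $[0,1]$. ∎

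**Remark 1.** Tian and Wang's Theorem 3 cannot be improved to a necessary and sufficient condition on $(W,\Xi,h,d,x(0))$ that an algorithm can check. On the network of Theorem 2, every decidable sufficient condition misses infinitely many initial opinions that lead to consensus. Nor does any computable function of $x(0)$ bound, on the consensus instances, the first issue with $D(y(s))<d$. By Lemma 2, such a bound would decide consensus.

**Remark 2.** On strongly connected networks, two fully stubborn agents are necessary. Suppose that Assumption 1 holds and there is at most one. Let $l$ be that agent, or any stubborn agent if there is none. Then $l$ is a source of every agent, so $D(\Psi x)\le(1-\min_i\psi_{il})D(x)$. Every trajectory therefore achieves consensus.

**Remark 3.** Theorem 2 does not contradict the convergence theorems for reciprocal averaging. Although $W$ and $H(s)$ are symmetric, $\Psi$ is not. The proof uses exactly tuned weights and initial opinions, and we do not claim that the simulation survives perturbation. Non-convergence itself can survive, as the next section shows.

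## 6. Numerical example

**Example 1** (Oscillation of five agents on an undirected network). Let $n=5$, $d=1$, $h=1/5$ and
$$\xi=\big(0,\ \tfrac{10000}{10007},\ 1,\ \tfrac{1000}{1009},\ 0\big),\qquad x(0)=(-50,-1,0,1,50)^T.$$
Let $W$ be symmetric and stochastic, with the following nonzero off-diagonal entries.

| $ij$ | 12 | 13 | 14 | 23 | 24 | 25 | 35 | 45 |
|---|---|---|---|---|---|---|---|---|
| $10^4w_{ij}$ | 61.747 | 4.1 | 3906.81 | 90 | 900 | 22.253 | 5.9 | 4103.19 |

Put $p=10x_2+9$ and $q=10x_4-9$, so that initially $(p,q)=(-1,1)$. When $x_5=-x_1=50$, solving (1) gives exactly
$$y_2=-1+\frac{7p+9q}{9100},\qquad y_3=\frac{6.3p+8.1q}{9100},\qquad y_4=1+\frac{0.7p+10q}{9100}.$$
Hence
$$y_3-y_2=1-\frac{0.7p+0.9q}{9100},\qquad y_4-y_3=1-\frac{5.6p-1.9q}{9100}.$$

Suppose that $|p|,|q|\in[0.9,1.1]$. Then agents $2$ and $3$ are adjacent exactly when $q>0$, and agents $3$ and $4$ exactly when $p>0$. No other pair is adjacent. Moreover, $y_2,y_3,y_4$ are within $0.002$ of $-1,0,1$. By (2), the next pair $(p,q)$ is within $0.02$ of $(\operatorname{sgn}q,-\operatorname{sgn}p)$ in each coordinate. So the signs cycle with period four, and the trajectory does not converge.

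The adjacency tests and the return to the region $|p|,|q|\in[0.9,1.1]$ hold with uniform slack. The oscillation therefore persists under all sufficiently small admissible changes of $W$, $\Xi$, $h$, $d$ and $x(0)$ that keep agents $1$ and $5$ fully stubborn.

## 7. Conclusions

For the F-J model over issue sequences with bounded confidence, three confidence bounds is the largest initial spread that guarantees convergence on every network satisfying Assumption 1. For any larger spread, a fixed symmetric network with two fully stubborn agents can simulate a universal counter machine and reach consensus exactly when it halts. The sufficient condition of Tian and Wang therefore has no decidable necessary and sufficient replacement. We have not determined whether consensus is decidable for spread at most $3d$, or how few agents suffice for undecidability.

## References

Alur, R., Courcoubetis, C., Halbwachs, N., Henzinger, T. A., Ho, P.-H., Nicollin, X., Olivero, A., Sifakis, J., & Yovine, S. (1995). The algorithmic analysis of hybrid systems. *Theoretical Computer Science*, 138, 3–34.

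Blondel, V. D., Hendrickx, J. M., & Tsitsiklis, J. N. (2009). On Krause's multi-agent consensus model with state-dependent connectivity. *IEEE Transactions on Automatic Control*, 54, 2586–2597.

Chazelle, B. (2012). The dynamics of influence systems. arXiv:1204.3946.

Chazelle, B., & Wang, C. (2017). Inertial Hegselmann–Krause systems. *IEEE Transactions on Automatic Control*, 62, 3905–3913.

Etesami, S. R., & Touri, B. (2026). Heterogeneous Hegselmann–Krause dynamics need not converge. arXiv:2610.20783.

Friedkin, N. E., & Johnsen, E. C. (1999). Social influence networks and opinion change. *Advances in Group Processes*, 16, 1–29.

Hegarty, P., Ognissanti, D., & Wedin, E. (2026). Non-convergence in heterogeneous Hegselmann–Krause dynamics: The bounded influence model. arXiv:2610.37246.

Hegselmann, R., & Krause, U. (2002). Opinion dynamics and bounded confidence: Models, analysis, and simulation. *Journal of Artificial Societies and Social Simulation*, 5(3).

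Lorenz, J. (2005). A stabilization theorem for dynamics of continuous opinions. *Physica A*, 355, 217–223.

Luo, G. J. (2026). Existence of persistently oscillatory solutions for a class of bounded confidence models. arXiv:2612.25163.

Maass, W. (1996). Lower bounds for the computational power of networks of spiking neurons. *Neural Computation*, 8, 1–40.

Minsky, M. L. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Moreau, L. (2005). Stability of multiagent systems with time-dependent communication links. *IEEE Transactions on Automatic Control*, 50, 169–182.

Proskurnikov, A. V., & Zabarianska, I. (2026). Cycles of arbitrary period in multidimensional heterogeneous Hegselmann–Krause dynamics. arXiv:2611.21656.

Su, W., & Yu, Y. (2016). Partial convergence of heterogeneous Hegselmann–Krause opinion dynamics. arXiv:1603.08099.

Tian, Y., & Wang, L. (2016). Opinion dynamics in social networks with stubborn agents: An issue-based perspective. arXiv:1609.03465.

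Wang, L., Bernardo, C., Hong, Y., Vasca, F., Shi, G., & Altafini, C. (2023). Consensus in concatenated opinion dynamics with stubborn agents. *IEEE Transactions on Automatic Control*, 68, 4008–4023.

Wang, L., Swartling Sennhed, J., Ohlin, D., & Tegling, E. (2026). Intransigence or compromise: Concatenated opinion dynamics with voting feedback. arXiv:2611.21113.
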